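# Logarithmic Bounds for Inference in Hierarchical Networks with Arbitrary Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy of a pairwise Markov network with metric potentials can be minimised to within a logarithmic factor. For higher order networks, the established bounds grow linearly with the smaller of the clique size and the number of labels. A bound of 4 has been stated for associative hierarchical networks, but it does not hold.

We give a polynomial time algorithm with a bound of $O(\log n)$ for associative hierarchical networks on $n$ variables, whatever their depth, clique sizes and number of labels. The same method handles labels in an arbitrary metric space, where a clique pays for the diameter of its labels. There the bound is $O(\log n\,(\log\log n)^3)$, which nearly matches the bound known for the pairwise case. We also show that expansion moves, range moves and the standard linear programming relaxation can all lose a polynomial factor.

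## 1 INTRODUCTION

Much of the appeal of associative Markov networks comes from the guarantees attached to their inference algorithms. Potts energies can be minimised to within a factor of 2 (Boykov et al., 2001), and general metric energies to within a logarithmic factor (Kleinberg and Tardos, 2002; Archer et al., 2004). Higher order models such as the $P^n$ and Robust $P^n$ potentials (Kohli et al., 2007, 2008) are more expressive, but their guarantees deteriorate linearly as the cliques and the label set grow.

Russell et al. (2010) set out to remove this dependence. They studied the associative hierarchical networks (AHNs) of Ladický et al. (2009), which contain both of these models, and stated that graph cut moves solve them to within a factor of 4. That bound is incorrect, as section 6 shows, and under the Unique Games Conjecture no constant can replace it. Their underlying question remains: can higher order inference have guarantees comparable to those of pairwise inference?

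We show that it can. Write the energy as $E=U+P$, where $U$ collects the unary potentials and $P\ge 0$ collects the others. A randomised algorithm has *bound* $\beta$ if its output $\hat{\mathbf X}$ satisfies

$$\mathbb E\,[E(\hat{\mathbf X})]\le U(\mathbf X)+\beta P(\mathbf X)\quad\text{for every labelling }\mathbf X. \tag{1}$$

When the unary potentials are non-negative, this gives a factor $\beta$ approximation. We obtain $\beta=O(\log n)$ for AHNs, where $n$ counts both base and auxiliary variables. For a generalisation of AHNs to arbitrary label metrics we obtain $\beta=O(\log n\,(\log\log n)^3)$. To our knowledge, no polylogarithmic bound was known even for a single layer of strict $P^n$ potentials.

The difficulty is that a clique pays once, however many labels it is broken into, while existing analyses pay for each piece. We give every variable a list of $O(\log n)$ variables, its *anchors*, and describe its label by the first anchor whose label is close to it. A clique then has only $O(\log n)$ distinguishable pieces, with one more for labels close to none of its anchors. Good lists can be chosen without knowing the optimal labelling, and a linear program over these descriptions can be rounded without loss.

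**Outline of the paper** Section 2 fixes notation and section 3 defines the networks. Section 4 reviews earlier bounds, states the main theorem, and develops the anchors and the linear program. Section 5 bounds the value of the program and completes the proof. Section 6 gives instances on which existing methods fail, and section 7 concludes.

## 2 NOTATION

The label set $\mathcal L$ has $k\ge2$ elements and carries a metric $d$. The metric is *uniform* if all non-zero distances equal 1. For non-empty $X,Y\subseteq\mathcal L$, let

$$h(Y,X)=\max_{b\in Y}d(b,X)$$

measure how far $Y$ extends outside $X$. We write $h(X,p)$ for $h(X,\{p\})$. The triangle inequality gives

$$d(p,X)\le h(X,p)\le d(p,X)+\operatorname{diam}X, \tag{2}$$

$$d(p,X)\le d(p,Y)+h(Y,X),\qquad h(Y,p)\le h(X,p)+h(Y,X), \tag{3}$$

$$\operatorname{diam}(X\cup Y)\le \operatorname{diam}X+2h(Y,X). \tag{4}$$

The input network has $n\ge4$ variables, and all its finite parameters are rational. Throughout, $m$ is the least power of two with $m\ge 2+\log_2 n$, and $[m]=\{1,\dots,m\}$. We put $x_+=\max(x,0)$ and $\operatorname{clip}(x)=\min(1,x_+)$. Constants in $O(\cdot)$ are absolute.

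## 3 METRIC HIERARCHICAL NETWORKS

**Existing higher order models** In an AHN, base variables take labels in $\mathcal L$ and have arbitrary unary potentials. Auxiliary variables may also take a free label $L_F$. There are three other kinds of potential.

1. An auxiliary variable $c$ pays $\gamma_c^l$ for label $l\in\mathcal L$, and $\gamma_c^{\max}\ge\max_l\gamma_c^l$ for $L_F$.
2. A parent $c$ and its child $i$ pay a weight $w\ge 0$ if $x_c\ne L_F$ and $x_i\ne x_c$.
3. Neighbours within a layer pay $0$ if they agree, $w/2$ if exactly one is free, and $w$ otherwise. On the base layer this is the Potts potential.

A second family is defined by a metric on the labels. In a *diameter model*, each clique $c$ pays $w_c\operatorname{diam}\{x_i:i\in c\}$ (Dokania and Kumar, 2015). Cliques of size two give metric labelling, and the uniform metric gives the strict $P^n$ model.

**General formulation** We combine the two families by letting an auxiliary variable take a set of labels. A *metric hierarchical network* (MHN) has base variables $\mathcal B$, auxiliary variables $\mathcal C$, and an arbitrary set $\mathcal A$ of directed arcs on $\mathcal V=\mathcal B\cup\mathcal C$. A labelling $\mathbf X$ assigns a non-empty set $X_v\subseteq\mathcal L$ to each variable, with $X_i=\{x_i\}$ for $i\in\mathcal B$. Its energy is $E=U+P$, where

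$$U(\mathbf X)=\sum_{i\in\mathcal B}\psi_i(x_i),\qquad P(\mathbf X)=\sum_{c\in\mathcal C}\lambda_c\operatorname{diam}X_c+A(\mathbf X),\qquad A(\mathbf X)=\sum_{a=(c,i)\in\mathcal A}w_a\,h(X_i,X_c). \tag{5}$$

Here $\lambda_c\ge0$ and $w_a>0$, and either end of an arc may be a base or an auxiliary variable. Unary potentials may be negative or $+\infty$, provided some labelling has finite energy.

**Lemma 1.** *Every AHN is equivalent to an MHN over the uniform metric with at most twice as many variables. Every diameter model is equivalent to an MHN with one auxiliary variable per clique. In both cases labellings can be converted efficiently in either direction without increasing the energy.*

**Proof** For an AHN, identify $L_F$ with the set $\mathcal L$. A parent and child are joined by one arc of weight $w$. Neighbours are joined by two opposite arcs of weight $w/2$. For each auxiliary $c$, put $\lambda_c=\gamma_c^{\max}-\min_l\gamma_c^l$, and add a base variable $c'$ with $\psi_{c'}(l)=\gamma_c^l$ and an arc $(c,c')$ of weight $\lambda_c$. Arcs of weight zero are omitted.

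Under the uniform metric, replacing every non-singleton set by $\mathcal L$ increases no term of (5). After this replacement, minimising over $x_{c'}$ charges $\gamma_c^l$ when $X_c=\{l\}$ and $\gamma_c^{\max}$ when $X_c=\mathcal L$. The other arcs reproduce potentials 2 and 3.

For a diameter model, put $\lambda_c=w_c$ and add an arc $(c,i)$ of weight $w_c$ for each $i\in c$. By the triangle inequality these terms total at least $w_c\operatorname{diam}\{x_i:i\in c\}$, with equality when $X_c=\{x_i:i\in c\}$. □

Smaller arc weights give robust diameter potentials, which tolerate outliers, and these can be stacked to any depth.

## 4 INFERENCE

**Bounds for pairwise networks** Metric labelling has a bound of $O(\log k)$, obtained by approximating the label metric with trees (Kleinberg and Tardos, 2002; Fakcharoenphol et al., 2004). Archer et al. (2004) obtained $O(\log n)$ by arranging the variables in a tree instead, and our approach is closer to theirs. No factor of $(\log n)^{1/2-\epsilon}$ is possible unless NP has quasi-polynomial time algorithms (Chuzhoy and Naor, 2007).

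**Bounds for higher order networks** Let $M$ be the size of the largest clique. For strict $P^n$ potentials, Gould et al. (2009) and Chekuri and Ene (2011) give bounds linear in $M$. For diameter models, Dokania and Kumar (2015) prove $O(\min(M,k))$ on hierarchically separated tree metrics, which extends to all metrics at a further cost of $O(\log k)$. Pansari and Kumar (2017) treat truncated convex distances, again with bounds that grow with $M$.

Mirzakhani and Vondrák (2015), completing work of Ene and Vondrák (2014), showed that for fixed $k$ the strict $P^n$ model with forbidden labels is Unique Games hard to approximate within $k-1-\epsilon$. A proof of the conjecture has since been announced (OpenAI, 2026), although our results do not rely on it. A bound sublinear in $\min(M,k)$ must therefore depend on the size of the network. We show that this dependence is mild.

**Theorem 1.** *There is a randomised algorithm, running in expected polynomial time, that satisfies (1) on every MHN with*

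$$\beta=O\big(\log n\,(\log\log n)^3\big).$$

*For the uniform metric it satisfies (1) with $\beta=O(\log n)$.*

By Lemma 1, AHNs with non-negative potentials have an $O(\log n)$ approximation. Diameter models have the first bound, with $n$ the number of variables plus the number of cliques.

### 4.1 ANCHORS

An *anchor system* gives each variable $v$ a sequence of variables $s_v(1),\dots,s_v(J_v)$, with $1\le J_v<m$. All sequences have the same first entry, and the sequence of a base variable ends with that variable.

For an arc $a=(c,i)$, let $J_a$ be the length of the longest common prefix of $s_c$ and $s_i$. The arc is *cut* if $J_a<J_c$, that is, if $s_c$ is not a prefix of $s_i$.

Given a labelling, choose any representatives $p(v)\in X_v$. Put $\rho(X,p)=h(X,p)+m\operatorname{diam}X$, and define the *anchor cost*

$$R(\mathbf X)=\sum_{c\in\mathcal C}\lambda_c\,\rho\big(X_c,p(s_c(J_c))\big)+\sum_{a=(c,i)\text{ cut}}w_a\,\rho\big(X_c,p(s_c(J_a))\big). \tag{6}$$

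**Lemma 2.** *In expected polynomial time one can compute polynomially many anchor systems $T$, and probabilities $\mu_T$, such that*

$$\sum_T\mu_TR_T(\mathbf X)\le O(m)\,P(\mathbf X)$$

*for every labelling and every choice of representatives.*

The proof adapts the random partitions of Călinescu et al. (2001) and Fakcharoenphol et al. (2004) to set-valued variables, and selects anchors along heavy paths (Sleator and Tarjan, 1983). The final reweighting is the method of Räcke (2008); see also Andersen and Feige (2009).

**Proof** Call the arcs, and the auxiliary variables with $\lambda_c>0$, *terms*. We may assume there is at least one. Write $P=\sum_\tau w_\tau\pi_\tau$, where $w_\tau$ is the weight of term $\tau$ and $\pi_\tau$ is the diameter or the value of $h$ that it multiplies.

*Step 1: routing.* Form a directed graph with two nodes $v^-,v^+$ for each variable, and the following edges:

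- $v^+\to v^-$ for every $v$, and $i^-\to i^+$ for every base variable $i$, all uncharged;
- $c^-\to c^+$, charged to $c$, for every auxiliary $c$ with $\lambda_c>0$;
- $i^-\to c^-$ and $c^+\to i^+$, charged to $a$, for every arc $a=(c,i)$.

Fix a label $p$. Give $v^-$ the value $d(p,X_v)$ and $v^+$ the value $h(X_v,p)$. By (2) and (3), the value rises by at most $\pi_\tau$ along an edge charged to $\tau$, and does not rise along an uncharged edge. So if $p\in X_s$, then $h(X_c,p)$ is at most the sum of the $\pi_\tau$ along any path from $s^-$ to $c^+$. Taking $s=c$ and maximising over $p$ bounds $\operatorname{diam}X_c$ in the same way.

We *route* a summand $w\,\rho(X_c,p(s))$ of (6) by sending $w$ units along a path from $s^-$ to $c^+$, and $mw$ units along a path from $c^-$ to $c^+$. Suppose every summand of positive weight is routed, and the edges charged to $\tau$ carry $\Lambda_\tau w_\tau$ units in total. Then

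$$R(\mathbf X)\le\sum_\tau\Lambda_\tau w_\tau\pi_\tau$$

for every labelling. It therefore suffices to make the average of each $\Lambda_\tau$ at most $O(m)$.

*Step 2: a random anchor system.* Suppose we are given lengths $\ell_\tau>0$. Give each edge the length of its term, and uncharged edges length zero. Let $D^\pm(s,v)$ be the distance from $s^-$ to $v^\pm$, which may be infinite. Clearly $D^-\le D^+$. Reversing all edges and exchanging signs preserves the graph, so $D^+$ is symmetric. It satisfies the triangle inequality because of the edges $v^+\to v^-$.

Order the variables uniformly at random. Independently draw $\xi$ uniformly from $[1,2)$, and put $r_t=\xi2^t$ for $t\in\mathbb Z$. The *centre* of $v$ at level $t$ is the first variable $s$ with $D^-(s,v)\le r_t$. It exists because $D^-(v,v)=0$. We say that $v$ is *kept* at level $t$ if, for this centre,

$$D^+(s,v)\le r_t\quad\text{and}\quad mD^+(v,v)\le r_t.$$

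The *clusters* of level $t$ are formed from the variables kept at all levels $\ge t$, by grouping those whose centres agree at all these levels. Together with $\mathcal V$, the clusters form a laminar family. Only polynomially many levels differ from one another. A base variable is always kept, and forms a singleton cluster once $r_t<\min_\tau\ell_\tau$.

Choose any member of a minimal cluster as its *leader*. Every other cluster inherits the leader of a largest proper subcluster. Let $s_v$ list the distinct leaders of the clusters containing $v$, starting from $\mathcal V$. A new leader appears only when the cluster size at least halves, so $J_v\le1+\log_2n<m$. This is an anchor system, and it has three further properties:

- the last anchor of $c$ lies in every cluster containing $c$;
- for $a=(c,i)$, the anchor $s_c(J_a)$ lies in every cluster containing both $c$ and $i$;
- if $a=(c,i)$ is cut, some cluster contains $c$ but not $i$.

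*Step 3: the expected length.* Route along shortest paths. If $s$ and $c$ share a cluster of level $t+1$, the length used per unit of weight is

$$D^+(s,c)+mD^+(c,c)\le 3r_{t+1}=6r_t. \tag{7}$$

Also, since $r_t$ is uniform on $[2^t,2^{t+1})$, every interval $I$ satisfies

$$\mathbb E\sum_t r_t\,\mathbf 1[r_t\in I]\le2|I|. \tag{8}$$

Let $c$ be auxiliary with $\lambda_c>0$. Then $0<D^+(c,c)\le\ell_c$ and $D^+(s,c)\le D^-(s,c)+\ell_c$. Hence there is a highest level $t$ at which $c$ is not kept, and (7) applies to its last anchor. At this level, either $r_t<m\ell_c$, or the centre $s$ satisfies

$$D^-(s,c)\le r_t<D^-(s,c)+\ell_c.$$

Sort the variables by $D^-(\cdot,c)$. The $q$-th can be a centre only if it precedes the first $q-1$ in the random order. This event has probability $1/q$ and is independent of $\xi$. As $\sum_{q\le n}1/q\le m$, equation (8) gives $\mathbb E\,r_t\le4m\ell_c$.

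Now let $a=(c,i)$ be an arc. Call a level *bad* if $c$ is kept, but $i$ is not kept with the same centre. At a bad level $t$, let $s$ be the first variable with $\min(D^-(s,c),D^-(s,i))\le r_t$. At least one of the following holds:

$$D^-(s,i)\le r_t<D^-(s,c),\qquad D^+(s,c)\le r_t<D^+(s,i),\qquad mD^+(c,c)\le r_t<mD^+(i,i).$$

Indeed, if the first fails then $s$ is the centre of $c$. If the other two also fail, then $i$ is kept with centre $s$.

The edges charged to $a$ show that these intervals have lengths at most $\ell_a$, $\ell_a$ and $2m\ell_a$. Sort the variables by $\min(D^-(\cdot,c),D^-(\cdot,i))$ and argue as before, noting that the third interval does not depend on $s$. The sum of $r_t$ over the bad levels then has expectation at most $8m\ell_a$.

If $a$ is cut, some cluster contains $c$ but not $i$, so there is a bad level at or above the level of that cluster. Let $t$ be the highest bad level. Then $c$ and $i$ share a cluster of level $t+1$, and (7) applies to $s_c(J_a)$.

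The expected total length of the routing is therefore at most $48m\sum_\tau w_\tau\ell_\tau$. By Markov's inequality, an expected two trials give a system with

$$\sum_\tau\Lambda_\tau w_\tau\ell_\tau\le96m\sum_\tau w_\tau\ell_\tau. \tag{9}$$

*Step 4: reweighting.* Let $Q$ be the number of terms, and start with $\ell_\tau=1/w_\tau$. In each round, find a system $T$ satisfying (9), put $\mu_T=1/\max(1,\max_\tau\Lambda^T_\tau)$, and multiply each $\ell_\tau$ by $1+\mu_T\Lambda^T_\tau$. Stop when $S=\sum_T\mu_T$ reaches $\log_2(2Q)$.

Each round multiplies $\sum_\tau w_\tau\ell_\tau$ by at most $1+96m\mu_T$. Since $1+x\ge2^x$ on $[0,1]$, at all times

$$2^{\sum_T\mu_T\Lambda_\tau^T}\le w_\tau\ell_\tau\le Q\,e^{96mS}.$$

At termination this gives $\sum_T\mu_T\Lambda^T_\tau=O(m)S$ for each $\tau$. Every round adds 1 to $S$ or to one of these $Q$ sums, so there are polynomially many rounds. Dividing the $\mu_T$ by $S$ completes the proof. □

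**Removing cut arcs** Replace each cut arc $a=(c,i)$ by a new auxiliary variable $u$ with $\lambda_u=w_a$, and two arcs $(u,c)$ and $(u,i)$ of weight $w_a$. Give $u$ the common prefix of $s_c$ and $s_i$ as its anchors. The resulting *split network* has no cut arcs. We keep the original value of $m$.

Deleting the new variables from a labelling never increases its energy, because

$$h(X_i,X_c)\le h(X_i,X_u)+\operatorname{diam}X_u+h(X_c,X_u).$$

Conversely, extending a labelling by $X_u=X_c$ leaves $U$, $A$ and $R$ unchanged.

### 4.2 A RELAXATION OVER DECISION GRAPHS

A *decision graph* is a directed acyclic graph with one source, together with the following data.

- Each sink carries a label. We write $\mathcal L(\sigma)$ for the set of labels of the sinks reachable from $\sigma$.
- Each vertex has a *rank* in $[m]$, and the source has rank 1.
- Each non-sink vertex has a *width* $\Delta(\sigma)\ge\operatorname{diam}\mathcal L(\sigma)$.

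An edge $e$ leaving $\sigma$ has width $\Delta(e)=\Delta(\sigma)$. Let $\mathcal E_J$ be the set of edges leaving vertices of rank at most $J$.

Consider a network with an anchor system that cuts no arc. Each variable will walk from the source, and will take the set $\mathcal L(\sigma)$ at the vertex where it stops. The walk of $v$ is governed by lower and upper weights $0\le y_v^-(e)\le y_v^+(e)\le1$, which vanish outside $\mathcal E_{J_v}$. Let $\mathrm{in}_v(\sigma)$ be the sum of $y_v^-$ over the edges entering $\sigma$, with $\mathrm{in}_v=1$ at the source. We impose three constraints.

- **(C1)** At every non-sink $\sigma$, the sum of $y_v^+$ over the outgoing edges is at least $\mathrm{in}_v(\sigma)$.
- **(C2)** $y_v^-$ vanishes on edges entering a vertex of rank greater than $J_v$.
- **(C3)** For a base variable, $y_v^-=y_v^+$ is a unit flow from the source to the sinks.

The linear program minimises

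$$\sum_{i\in\mathcal B}\ \sum_{\text{sinks }\sigma}\psi_i(\text{label of }\sigma)\,\mathrm{in}_i(\sigma)+\sum_{c\in\mathcal C}\lambda_cN_c+\sum_{a\in\mathcal A}w_aN_a, \tag{10}$$

where

$$N_c=\sum_{e\in\mathcal E_{J_c}}\Delta(e)\big(y_c^+(e)-y_c^-(e)\big),$$

$$N_{(c,i)}=\sum_{e\in\mathcal E_{J_c}}\Delta(e)\Big[\big(y_c^-(e)-y_i^-(e)\big)_++\big(y_i^+(e)-y_c^+(e)\big)_+\Big].$$

Positive parts are represented by slack variables. An infinite unary cost is imposed by setting the corresponding inflow to zero.

**Lemma 3.** *Any feasible solution can be rounded in polynomial time to a labelling whose expected energy is at most (10).*

**Proof** We use a two-threshold version of the rounding of Kleinberg and Tardos (2002). Independently at each non-sink $\sigma$, draw a sequence of independent pairs $(e,\theta)$, where $e$ is a uniform outgoing edge and $\theta$ is uniform in $[0,1]$. All variables use the same sequence. Put $W_v^\pm=\{(e,\theta):\theta\le y_v^\pm(e)\}$, with measure $|W_v^\pm|=\sum_ey_v^\pm(e)$.

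A variable $v$ at $\sigma$ examines the first pair in $W_v^+$. It follows the edge of that pair if the pair lies in $W_v^-$, and stops otherwise. Pairs that concern no waiting variable can be skipped, so each vertex needs at most one draw per variable.

The draws at $\sigma$ are independent of which variables reach it. By (C1) and induction in topological order,

$$\Pr[v\text{ reaches }\sigma]\le\mathrm{in}_v(\sigma)\le|W_v^+|,\qquad \Pr[v\text{ follows }e]\le y_v^-(e). \tag{11}$$

By (C2), $v$ visits only vertices of rank at most $J_v$. By (C3), a base variable never stops early, and reaches each sink with probability exactly $\mathrm{in}_i(\sigma)$. Its expected unary cost is therefore the one in (10).

By (11), an auxiliary variable $c$ stops at a non-sink $\sigma$ with probability at most $|W_c^+|-|W_c^-|$. Its expected diameter is therefore at most $N_c$.

Now take an arc $(c,i)$. If the walk of $c$ is an initial part of the walk of $i$, then $\hat X_i\subseteq\hat X_c$ and the arc costs nothing. Otherwise both reach some vertex $\sigma$ at which $c$ follows an edge that $i$ does not follow. Both sets then lie in $\mathcal L(\sigma)$, so $h(\hat X_i,\hat X_c)\le\Delta(\sigma)$.

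Consider the first pair at $\sigma$ in $W_c^+\cup W_i^+$. If it lay in $W_c^+\setminus W_c^-$, then $c$ would stop. If it lay in $W_c^-\cap W_i^-$, both variables would follow the same edge. So it lies in

$$(W_c^-\setminus W_i^-)\cup(W_i^+\setminus W_c^+).$$

Given that both variables reach $\sigma$, this has probability at most the measure of this set divided by $|W_c^+|$. Multiplying by the bound (11) and by $\Delta(\sigma)$, and summing over $\sigma$, gives $N_{(c,i)}$. □

## 5 CONSTRUCTION OF THE DECISION GRAPHS

It remains to find decision graphs for which the program has a small value. We say that a graph has *quality* $\eta$ if, for every network with an anchor system that cuts no arc, and every labelling $\mathbf X$ with representatives, there is a feasible solution of value at most

$$U(\mathbf X)+\eta\,\big(mA(\mathbf X)+R(\mathbf X)\big). \tag{12}$$

The solutions constructed below serve only to establish (12); the algorithm does not compute them. When discussing a variable $v$, we write $J=J_v$ and $p_j=p(s_v(j))$.

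### 5.1 THE UNIFORM METRIC

**Lemma 4.** *The uniform metric has a decision graph of size $O(mk)$ and quality 4.*

**Proof** Take a chain $\sigma_1\to\dots\to\sigma_m$ with source $\sigma_1$. For each $j\in[m]$ and $l\in\mathcal L$, add an edge from $\sigma_j$ to a sink $(j,l)$ with label $l$. Both $\sigma_j$ and $(j,l)$ have rank $j$, and all widths are 1.

For a variable $v$, let $G_v$ consist of the $2J$ edges $\sigma_j\to\sigma_{j+1}$ and $\sigma_j\to(j,p_j)$ with $j\le J$. We choose its weights according to three cases.

- If $|X_v|>1$, let $y_v^-=0$ and let $y_v^+$ be the indicator of $G_v$.
- If $X_v=\{b\}$ and $j$ is the first index with $p_j=b$, let $y_v^-=y_v^+$ be the indicator of the path to $(j,b)$.
- If $X_v=\{b\}$ and no $p_j$ equals $b$, let $y_v^+$ be the indicator of the path to $\sigma_{J+1}$, and $y_v^-$ that of the path to $\sigma_J$.

Constraints (C1) and (C2) hold in each case. A base variable has $p_J=x_v$ and so falls under the second case. This gives (C3) and the unary cost $U(\mathbf X)$.

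In the three cases $N_c$ equals $2J$, $0$ and $1$ respectively. In the last case $b\ne p_J$. Hence $N_c\le2\rho(X_c,p_J)$.

For an arc $(c,i)$, the sequence $s_c$ is a prefix of $s_i$, so only edges of $G_c$ contribute and $N_{(c,i)}\le4m$. Suppose that $h(X_i,X_c)=0$. Then either $|X_c|>1$, or both sets are the same singleton. In both cases $y_c^-\le y_i^-$ and $y_i^+\le y_c^+$ on $\mathcal E_{J_c}$, so $N_{(c,i)}=0$. Hence $N_{(c,i)}\le4m\,h(X_i,X_c)$. □

### 5.2 GENERAL METRICS

For a general metric we locate a label at successively finer scales. Put

$$K=8\log_2m,\qquad \nu=2\log_2m,\qquad \delta_t=2K^{-t}\operatorname{diam}\mathcal L.$$

Let $H$ be the least integer for which $\delta_H$ is at most the smallest non-zero distance. It is polynomial in the length of the input.

**The graph** There is a vertex $(t,j,l)$ of rank $j$ for each $0\le t\le H$, $j\in[m]$ and $l\in\mathcal L$. It represents the statement that anchor $j$ has label $l$, and that the label being located is within $\delta_t$ of $l$. The source has width $\delta_0$ and is joined to all the vertices $(0,j,l)$. The vertex $(H,j,l)$ is a sink with label $l$.

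For $1\le t\le H$, each vertex $(t-1,j,l)$ is the root of its own complete binary tree. The vertices of this tree are the dyadic intervals $I\subseteq[m]$, and $I$ has rank $\max(j,\min I)$. The leaf $\{j'\}$ is joined to every $(t,j',l')$ with $d(l,l')\le2\delta_{t-1}$. These tree edges and leaf edges form *stage* $t$.

Every label reachable from $(t-1,j,l)$ is within $2(\delta_{t-1}+\delta_t+\cdots)\le3\delta_{t-1}$ of $l$. We may therefore give all edges of stage $t$ the width $6\delta_{t-1}$. The graph has $O(Hm^2k^2)$ edges.

**Assigning a label to anchors** We use a fractional form of the exponential ball carving of Bartal (1996). Let

$$g(x)=\operatorname{clip}\big(2e^{-K(x-1/2)}-1/m\big).$$

Then $g(x)=1$ for $x\le1/2$, $g(x)=0$ for $x\ge1$, and $\ln(g+1/m)$ is $K$-Lipschitz.

Fix anchor labels $p_1,\dots,p_J$ with $J<m$. For a label $b$ and a scale $t$, put $g_j=g(d(b,p_j)/\delta_t)$ for $j\le J$, put $g_{J+1}=1$, and define

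$$\phi_t^j(b)=g_j\prod_{q<j}(1-g_q),\qquad 1\le j\le J+1.$$

These numbers sum to 1. The index $J+1$ holds the share left for anchors outside the list. Extending the list leaves $\phi_t^1,\dots,\phi_t^J$ unchanged, and divides $\phi_t^{J+1}$ among the later indices. We also have $\phi_0^1=1$, and

$$\phi_t^j(b)=0\ \text{ if } j\le J\text{ and } d(b,p_j)\ge\delta_t,\qquad\quad \phi_t^{J+1}(b)=0\ \text{ if } d(b,p_J)\le\delta_t/2. \tag{13}$$

Write $\operatorname{Lip}_Z$ for the Lipschitz constant of a function restricted to $Z$.

**Lemma 5.** *There is an absolute constant $C\ge1$ such that every non-empty $Z\subseteq\mathcal L$ with $\operatorname{diam}Z\le4\delta_{t+1}$ satisfies*

$$\sum_{j=1}^{J+1}\Big(\max_Z\phi_t^j+\delta_{t+1}\operatorname{Lip}_Z\phi_t^j\Big)\le C.$$

*Moreover, each $\phi_t^j$ is $(C/\delta_{t+1})$-Lipschitz on all of $\mathcal L$.*

**Proof** The vectors $(d(b,p_j)/\delta_t)_{j\le J}$, for $b\in Z$, lie in a box with sides at most $4/K$. Regard $g_j$ and $\phi_t^j$ as functions on this box. Let $u_j\le2$ be the maximum of $g_j+1/m$ there, and put $S_j=\sum_{q<j}u_q$ and $\epsilon=e^{-4}$.

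Throughout the box, $g_j\ge\epsilon u_j-1/m$, and $g_j$ is $Ku_j$-Lipschitz in its own coordinate. Consequently the product $\prod_{q<j}(1-g_q)$ is at most $e^{2-\epsilon S_j}$, even if one factor is omitted. It follows that $\phi_t^j\le u_je^{2-\epsilon S_j}$, and that the coordinatewise Lipschitz constants of $\phi_t^j$ sum to at most $Ku_j(1+S_j)e^{2-\epsilon S_j}$.

Each coordinate is $(1/\delta_t)$-Lipschitz in $b$, and $K/\delta_t=1/\delta_{t+1}$. The first claim now follows from

$$\sum_ju_j(1+S_j)e^{-\epsilon S_j}\le\int_0^\infty(1+x)e^{-\epsilon(x-2)}\,dx=O(1).$$

For the second, take $Z=\{b,b'\}$ when $d(b,b')\le\delta_{t+1}$, and use $0\le\phi_t^j\le1$ otherwise. □

**Weights for a single label** For $1\le t\le H$, $j\le J$ and $j'\le J+1$, put

$$F_t^{jj'}(b)=\phi_{t-1}^j(b)\,\phi_t^{j'}(b).$$

We define edge weights $f^-(b,e)$ and $f^+(b,e)$ as follows. Both equal 1 on the edge from the source to $(0,1,p_1)$, and start at zero elsewhere. Then, for each stage $t$ and each $j\le J$:

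- For each $j'\le J$, add $F_t^{jj'}(b)$ to both weights along the path from $(t-1,j,p_j)$ to $(t,j',p_{j'})$. By (13), this path exists whenever the amount is non-zero.
- Add $F_t^{j,J+1}(b)$ to $f^+$ alone, on each tree edge $I\to I'$ below $(t-1,j,p_j)$ with $\min I\le J<\max I'$.

In the second case $I$ contains both $J$ and $J+1$, so there is at most one such $I$ at each depth. Thus each $F_t^{jj'}$ is added to at most $\nu$ edges. The weights lie in $[0,1]$ and vanish outside $\mathcal E_J$.

**Lemma 6.** *These weights have the following properties.*

*(a) They satisfy (C1) and (C2). If $b=p_J$, then $f^-=f^+$ is a unit flow into sinks labelled $b$.*

*(b) If $\tilde f^\pm$ are the weights for a list that extends $p_1,\dots,p_J$, then $f^-\le\tilde f^-$ and $\tilde f^+\le f^+$ on $\mathcal E_J$.*

*(c) $\sum_e\Delta(e)\big(f^+(b,e)-f^-(b,e)\big)\le O(\nu K)\,d(b,p_J)$.*

**Proof** (a) The paths carrying $f^-$ use only vertices of rank at most $J$, which gives (C2). The weight $f^-$ is conserved at tree vertices other than roots. At $(t,j,p_j)$ the incoming lower weight is at most $\phi_t^j(b)$. If $t<H$, the outgoing upper weight is at least $\sum_{j'\le J+1}F_{t+1}^{jj'}(b)=\phi_t^j(b)$; the last summand is present because $J<m$. This gives (C1).

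If $b=p_J$, then $\phi_t^{J+1}(b)=0$ for all $t$, so $f^-=f^+$ and these inequalities are equalities. By (13) and the choice of $H$, every sink that receives flow has label $b$.

(b) Take an edge of $\mathcal E_J$ in stage $t$. It lies below some $(t-1,j,l)$ with $j\le J$, and all four weights vanish unless $l=p_j$. On a leaf edge, or on a tree edge $I\to I'$ with $\max I'\le J$, only indices $j'\le J$ contribute, and the four weights agree. On any other tree edge, the longer list adds contributions from indices $j'>J$. These total at most $F_t^{j,J+1}(b)$, which is $f^+-f^-$ on that edge.

(c) Stage $t$ contributes at most $6\delta_{t-1}\nu\,\phi_t^{J+1}(b)$. By (13), this vanishes unless $\delta_t<2d(b,p_J)$. Summing the geometric series gives the claim. □

**Weights for a set of labels** A set that is much wider than the current scale is treated as the free label $\mathcal L$. Put

$$\kappa_t(X)=\operatorname{clip}\big(\operatorname{diam}X/\delta_{t-1}-1\big).$$

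For an edge $e$ of stage $t$, define

$$\begin{aligned}
y^-(X,e)&=(1-\kappa_t(X))\min_{b\in X}f^-(b,e),\\
y^+(X,e)&=(1-\kappa_t(X))\max_{b\in X}f^+(b,e)+\kappa_t(X)\max_{b\in\mathcal L}f^+(b,e).
\end{aligned} \tag{14}$$

Edges leaving the source keep their earlier weights, which do not depend on $b$. For a singleton, $y^\pm(\{b\},e)=f^\pm(b,e)$. The central estimate concerns

$$\Gamma(Y,X)=\sum_e\Delta(e)\Big[\big(y^-(X,e)-y^-(Y,e)\big)_++\big(y^+(Y,e)-y^+(X,e)\big)_+\Big].$$

**Lemma 7.** *For all non-empty $X,Y\subseteq\mathcal L$, we have $\Gamma(Y,X)\le O(\nu K^2m)\,h(Y,X)$.*

**Proof** Put $z=h(Y,X)$ and $Z=X\cup Y$. For a non-negative function $F$ on $\mathcal L$, write $\|F\|$ for its maximum, and let

$$\omega(F)=\max\{|F(b)-F(b')|:\ b,b'\in Z,\ d(b,b')\le z\}.$$

Fix an edge of stage $t$, and abbreviate $\kappa=\kappa_t(X)$ and $\kappa'=\kappa_t(Y)$. Every point of $Y$ is within $z$ of a point of $X$, so

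$$\begin{aligned}
y^+(Y)-y^+(X)&=(\kappa'-\kappa)\big(\|f^+\|-\max_Yf^+\big)+(1-\kappa)\big(\max_Yf^+-\max_Xf^+\big)\\
&\le(\kappa'-\kappa)_+\|f^+\|+(1-\kappa)\,\omega(f^+),\\
y^-(X)-y^-(Y)&=(\kappa'-\kappa)\min_Yf^-+(1-\kappa)\big(\min_Xf^--\min_Yf^-\big)\\
&\le(\kappa'-\kappa)_+\|f^-\|+(1-\kappa)\,\omega(f^-).
\end{aligned}$$

Put $B_t=\sum_{j,j'}\|F_t^{jj'}\|$ and $\Omega_t=\sum_{j,j'}\omega(F_t^{jj'})$. Both $\|\cdot\|$ and $\omega$ are subadditive, and each $F_t^{jj'}$ appears on at most $\nu$ edges. Therefore

$$\Gamma(Y,X)\le12\nu\sum_t\delta_{t-1}\Big[\big(\kappa_t(Y)-\kappa_t(X)\big)_+B_t+\big(1-\kappa_t(X)\big)\Omega_t\Big]. \tag{15}$$

We first show that, at every stage,

$$B_t=O(m),\qquad \Omega_t\le O(m)\min(1,\,z/\delta_{t+1}). \tag{16}$$

Since $\Omega_t\le B_t$, we may assume $z\le\delta_{t+1}$ when proving the second bound.

Fix $j'\le J$, and let $W$ be the ball of radius $2\delta_t$ about $p_{j'}$. By (13), $W$ contains the support of every $F_t^{jj'}$, and every label within $\delta_t$ of that support. Its diameter is at most $4\delta_t$, so Lemma 5 applies to $W$ at scale $t-1$. This gives $\sum_j\|F_t^{jj'}\|\le C$, and

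$$\sum_j\omega(F_t^{jj'})\le z\sum_j\Big(\operatorname{Lip}_W\phi_{t-1}^j+\frac{C}{\delta_{t+1}}\max_W\phi_{t-1}^j\Big)=O(z/\delta_{t+1}).$$

For $j'=J+1$ there are fewer than $m$ functions, each bounded by 1 and $(2C/\delta_{t+1})$-Lipschitz. Summing over $j'$ proves (16).

Now consider the first part of (15). The quantity $\delta_{t-1}(\kappa_t(Y)-\kappa_t(X))_+$ is the length of the part of $[\delta_{t-1},2\delta_{t-1}]$ lying above $\operatorname{diam}X$ and below $\operatorname{diam}Y$. These intervals are disjoint for different $t$, so by (4) the lengths total at most $2z$. The first part of the sum is therefore $O(mz)$.

For the second part, only stages with $\operatorname{diam}X<2\delta_{t-1}$ contribute. By (4), each of them belongs to at least one of the following classes.

1. *Stages with $\delta_{t+1}<4z$.* Here $\Omega_t=O(m)$, and the values $\delta_{t-1}$ sum to $O(K^2z)$.

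2. *Stages with $\delta_{t+1}/2<\operatorname{diam}X<2\delta_{t-1}$.* There are at most three of these. By (16), each has $\delta_{t-1}\Omega_t=O(mK^2z)$.

3. *Stages with $\operatorname{diam}Z\le\delta_{t+1}$.* Lemma 5 applies to $Z$ at both scales $t-1$ and $t$. Hence $\Omega_t\le2C^2z/\delta_{t+1}$, and $\delta_{t-1}\Omega_t=O(K^2z)$. Moreover, $\Omega_t=0$ unless some function $g(d(\cdot,p_j)/\delta_u)$ with $u\in\{t-1,t\}$ is non-constant on $Z$. That requires $\delta_u/4<d(p_j,Z)<\delta_u$, which holds for at most one $u$ for each $j$. So at most $2m$ stages of this class contribute.

Each class contributes $O(mK^2z)$ to the sum in (15), which proves the lemma. □

**Lemma 8.** *The decision graph of this subsection has quality $O(\log^3m)$.*

**Proof** Give each variable $v$ the weights $y^\pm(X_v,\cdot)$ of (14), formed from its own anchor labels. For any $b\in X_v$ we have $y_v^-\le f^-(b,\cdot)$ and $y_v^+\ge f^+(b,\cdot)$. So (C1) and (C2) follow from Lemma 6(a). The same lemma gives (C3) and the unary cost $U(\mathbf X)$.

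For an arc $(c,i)$, the list of $i$ extends the list of $c$. Form $\Gamma$ from the list of $c$. Lemmas 6(b) and 7 give

$$N_{(c,i)}\le\Gamma(X_i,X_c)\le O(\nu K^2m)\,h(X_i,X_c).$$

For an auxiliary variable $c$, choose $b\in X_c$. Lemmas 6(c) and 7 give

$$\begin{aligned}
N_c&=\Gamma(X_c,\{b\})+\sum_e\Delta(e)\big(f^+(b,e)-f^-(b,e)\big)\\
&\le O(\nu K^2m)\operatorname{diam}X_c+O(\nu K)\,d(b,p_J)\ \le\ O(\nu K^2)\,\rho(X_c,p_J).
\end{aligned}$$

Since $\nu K^2=O(\log^3m)$, inequality (12) follows. □

### 5.3 THE BOUND

We can now prove Theorem 1. The algorithm has three steps.

1. Compute the anchor systems of Lemma 2, and form the split network of each.
2. For each split network solve (10), using the decision graph of section 5.1 if the metric is uniform and that of section 5.2 otherwise.
3. Round the solution of least value by Lemma 3, and delete the added variables.

Each step takes expected polynomial time. Let $\mathrm{LP}_T$ be the optimal value for system $T$, and let $\eta$ be the quality of the decision graph. Fix any labelling $\mathbf X$, and extend it to each split network without changing $U$, $A$ or $R_T$. Deleting the added variables does not increase the energy, so Lemma 3, inequality (12) and Lemma 2 give

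$$\mathbb E[E(\hat{\mathbf X})]\le\sum_T\mu_T\,\mathrm{LP}_T\le U(\mathbf X)+\eta\Big(mA(\mathbf X)+\sum_T\mu_TR_T(\mathbf X)\Big)\le U(\mathbf X)+O(\eta m)P(\mathbf X).$$

Here $m=O(\log n)$. By Lemmas 4 and 8, $\eta=4$ for the uniform metric and $\eta=O((\log\log n)^3)$ in general. □

## 6 COMPARISON WITH EXISTING METHODS

We now show that neither of the two standard approaches gives a polylogarithmic bound, even for one layer of strict $P^n$ potentials.

**Move making** Take labels $0,1,\dots,M$ and base variables $1,\dots,M$, with $M\ge2$. Variable $i$ pays 0 for label $i$, pays 1 for label $0$, and pays $M+1$ for any other label. All the base variables are children of one auxiliary variable, which has $\gamma^l=0$, $\gamma^{\max}=2$ and inter-layer weights 2. The labelling $x_i=i$ has energy 2, and the constant labelling 0 has energy $M$.

From the constant labelling 0, an expansion, a swap, or either of the range moves of Russell et al. (2010) introduces at most one new label into the base layer. This saves at most 1 in unary cost. It also either breaks the clique, at a cost of 2, or gives every variable the new label, at a cost above $M$. So all four algorithms stop at the constant labelling, a factor of $M/2$ from the optimum.

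The stated bound of 4 fails at the following step. The reparameterisation that makes the inter-layer potentials metric gives the free label a negative unary cost. The analysis of Boykov et al. (2001) multiplies only the pairwise terms, and yields an approximation ratio only when the unary terms are non-negative.

**The standard relaxation** The local polytope relaxation keeps a distribution $\mu_i$ for each variable, and a joint distribution with these marginals for each clique. A clique that pays 1 unless it is constant has relaxed cost $1-\sum_l\min_{i\in c}\mu_i(l)$. The instances of Mirzakhani and Vondrák (2015) show that its integrality gap is unbounded. We show that the gap is polynomial in the size of the network.

**Theorem 2.** *There are arbitrarily large strict $P^n$ models, with $n$ variables and cliques in total, on which this relaxation has integrality gap $\Omega(n^{1/60})$.*

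**Proof** We use a simplified form of the dense Ruzsa–Szemerédi graphs of Alon et al. (2012). Let $r$ be a positive multiple of 12, let $W=[32]^r$, and put $N=|W|=2^{5r}$. Form a bipartite graph on two copies of $W$, joining $a$ to $b$ if they agree in fewer than $r/4$ coordinates. Each vertex is non-adjacent to at most a fraction $\epsilon=2^r32^{-r/4}=2^{-r/4}$ of the other side.

By the Gilbert–Varshamov bound, there is a binary linear code of length $r$, minimum distance at least $r/4$, and size $q\ge2^{r/6}$. A codeword $x$ acts on an edge $(a,b)$ by exchanging $a_i$ and $b_i$ wherever $x_i=1$, which gives another edge $(a^x,b^x)$. For distinct codewords $x$ and $x'$, the words $a^x$ and $b^{x'}$ agree wherever $x$ and $x'$ differ, so they are not adjacent. The orbits therefore partition the edges into induced matchings of size $q$.

The labels of the model are $W\cup\{0\}$. There is one variable $v$ that may take any label in $W$. For each edge $(a,b)$ there is a variable $u_{ab}$, which may take any label except the right endpoints of the other $q-1$ edges in its matching. Allowed labels cost nothing. There are two kinds of clique, all of weight 1:

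- for each left vertex $a$, the variable $v$ together with all the variables $u_{ab}$;
- for each matching, the variables of its edges.

Thus $n=O(N^2)=O(2^{10r})$.

Suppose a labelling gives $v$ the label $b$, and let $a$ be a neighbour of $b$. Either the clique of $a$ is broken, or $u_{ab}$ takes the label $b$. In the second case the matching clique of $(a,b)$ is broken, since its other members may not take $b$. Different neighbours give different cliques, so the energy is at least $(1-\epsilon)N$.

In the relaxation, give each variable mass $1/N$ on each of its allowed labels in $W$. Each $u_{ab}$ puts its remaining mass $(q-1)/N$ on the label 0. Because the matchings are induced, every neighbour of $a$ is allowed throughout the clique of $a$, so that clique costs at most $\epsilon$. The members of a matching clique share mass $(N-q)/N+(q-1)/N$, so it costs $1/N$.

There are at most $N^2/q$ matchings, so the relaxed energy is at most $N(\epsilon+1/q)$. The gap is therefore $\Omega(2^{r/6})=\Omega(n^{1/60})$. □

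## 7 CONCLUSION

Large cliques and deep hierarchies do not force a linear loss in approximate inference. Associative hierarchical networks admit a bound of $O(\log n)$. With an arbitrary label metric, the bound is within a factor $O((\log\log n)^3)$ of the $O(\log n)$ known for pairwise networks. Neither result can be obtained from the usual moves or from the value of the local polytope relaxation.

We have not shown that these bounds are optimal. The hardness results cited above exclude constant factors for AHNs, and factors of $(\log n)^{1/2-\epsilon}$ for general metrics. Our algorithm also solves large linear programs and has not been evaluated experimentally. It remains open whether the same guarantees can be reached at the speed of graph cuts.
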